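# Sharp Stability Estimates for Biorthogonal Greedy Algorithms in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms are a standard tool for finding sparse approximate minimizers of convex functions, and in practice their steps are carried out only approximately. We determine, up to absolute constants, the worst-case error of the class of Weak Biorthogonal Greedy Algorithms of Dereventsov and Temlyakov. The result holds for every number of iterations, every weakness sequence, all sequences of computational errors, and every regular modulus of smoothness. We solve the same problem separately for the Chebyshev, free relaxation, and rescaled algorithms. The answers differ: minimization errors accumulate in the last two algorithms but not in the first. The upper estimates do not require bounded sublevel sets. The lower estimates are attained in a Hilbert space, by a single run, at all iterations simultaneously. As a consequence, we obtain necessary and sufficient conditions for convergence and for preservation of the error-free rate.

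## 1. Introduction

We study sparse approximate solutions of the problem
$$
\text{minimize } E(x),\qquad x\in X,
$$
where $E$ is a convex function on a Banach space $X$. Sparsity is measured with respect to a dictionary $\mathcal D\subset X$. At its $m$-th iteration a greedy algorithm selects an element $\varphi_m\in\mathcal D$, which is within a factor $t_m$ of the steepest one, and uses it to build an approximant $G_m$.

Temlyakov [13] adapted several algorithms of approximation theory to this problem. Dereventsov and Temlyakov [5] then identified three properties on which their analysis rests: greedy selection, error reduction, and biorthogonality. For the resulting class $\mathcal{WBGA}(\mathrm{co})$ they gave a sufficient condition for convergence. For smoothness of power type $q$ they proved the rate $(\sum_{k\le m}t_k^p)^{1-q}$, where $p=q/(q-1)$. They also allowed errors $\delta_m$ in error reduction and $\epsilon_m$ in biorthogonality. For constant $t_m$, convergence persists if $\delta_m+\epsilon_m\to0$, and the rate $m^{1-q}$ persists if $\delta_m+\epsilon_m=O(m^{-q})$.

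Related sufficient conditions for individual relaxed algorithms appear in [6], [14], and [15]. In approximation theory, stability was studied in [12] and, for the biorthogonal class, in [4], where the biorthogonality error may be proportional to the current residual. The closest converse results known to us concern the Chebyshev algorithm in spaces with smoothness of power type. Temlyakov [11] showed that $\sum t_m^p=\infty$ is necessary for its convergence, and Dereventsov [2], [3] found convergence criteria for its approximate versions.

In this paper we replace the convergence and rate theorems of [5] by a two-sided estimate that places no restrictions on the sequences involved. For power type $q$, the worst-case error of the class after $m$ iterations has the order
$$
\inf_{0\le n<m,\ \theta>0}\bigg\{\theta+\sum_{k=n}^m\delta_k+\Big(\sum_{n<k\le m,\ \epsilon_{k-1}\le\theta}t_k^p\Big)^{1-q}\bigg\},
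$$
whenever this quantity is at most one. Thus the two kinds of errors play different roles. The $\delta_k$ accumulate over a final stretch of iterations, whereas a large $\epsilon_k$ only costs one iteration.

In Section 2 we state the upper estimates, for a general modulus of smoothness and with an additional error in the greedy selection. We treat both the class and its three principal algorithms. In Section 3 we state matching lower estimates and the resulting criteria. Section 4 contains examples, including errors under which the Chebyshev algorithm always converges while the other two may diverge. The proofs are given in Sections 5 and 6.

## 2. Weak Biorthogonal Greedy Algorithms with arbitrary errors

We first fix the terminology, then define the algorithms and state the upper estimates.

### 2.1. Preliminaries

Let $X$ be a real Banach space. A dictionary is a symmetric subset $\mathcal D$ of the unit ball with dense span. We write $\mathcal A_1(\mathcal D)$ for its closed convex hull and put $\|F\|_{\mathcal D}:=\sup_{g\in\mathcal D}\langle F,g\rangle$. If $f/A\in\mathcal A_1(\mathcal D)$, then $\|f\|\le A$ and $|\langle F,f\rangle|\le A\|F\|_{\mathcal D}$.

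The modulus of smoothness of a convex function $E$ on $S\subset X$ is
$$
\rho(E,S,u):=\tfrac12\sup_{x\in S,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big).
$$

**Assumptions.** The function $E:X\to\mathbb R$ is convex and Fréchet-differentiable. We fix $C_0\ge0$, put $D_1:=\{x:E(x)\le E(0)+C_0\}$, and assume that
$$
\rho(E,D_1,u)\le\rho(u),\qquad u\ge0.
$$
Here $\rho:[0,\infty)\to[0,\infty]$ satisfies $\rho(0)=0$ and $\rho(u)/u\to\infty$ as $u\to\infty$. The last property can always be arranged by enlarging $\rho$ for large $u$. Unlike [5] and [14], we do not assume that $D_1$ is bounded.

By convexity, for $x\in D_1$ and $\|z\|\le u$ we have
$$
\begin{aligned}
E(x+z)+E(x-z)-2E(x)&\le2\rho(u),\\
E(x+z)-E(x)-\langle E'(x),z\rangle&\le2\rho(u).
\end{aligned}\tag{2.1}
$$
Our estimates are expressed through the conjugate function
$$
\Psi(s):=\sup_{u\ge0}\big(su-2\rho(u)\big),\qquad s\in\mathbb R.
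$$
It is finite, convex, and non-decreasing, and it vanishes for $s\le0$. If $\rho(u)=\gamma u^q$ with $1<q\le2$, then $\Psi(s)=p^{-1}(2\gamma q)^{1-p}s_+^p$, where $s_+:=\max\{s,0\}$.

### 2.2. The class $\mathcal{WBGA}(\Delta,\mathrm{co})$

Let $\tau=\{t_m\}_{m\ge1}\subset[0,1]$ be a weakness sequence, and let $\Delta=\{\delta_m,\epsilon_m,\eta_m\}_{m\ge1}$ consist of non-negative numbers. Put $\delta_0=\epsilon_0=0$.

**Weak Biorthogonal Greedy Algorithms with errors.** An algorithm is in $\mathcal{WBGA}(\Delta,\mathrm{co})$ if $G_0=0$ and, for every $m\ge1$, the elements $\varphi_m\in\mathcal D$ and $G_m\in X$ have the following properties.

1. Greedy selection: $\langle-E'(G_{m-1}),\varphi_m\rangle\ge t_m\|E'(G_{m-1})\|_{\mathcal D}-\eta_m$.
2. Error reduction: $E(G_m)\le\inf_{\lambda\ge0}E(G_{m-1}+\lambda\varphi_m)+\delta_m$.
3. Biorthogonality: $|\langle E'(G_m),G_m\rangle|\le\epsilon_m$.
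4. Boundedness: $G_m\in D_1$.

For $\eta_m=0$ this is the class of [5], and $\Delta=0$ gives $\mathcal{WBGA}(\mathrm{co})$. Additive selection errors are customary for the Frank–Wolfe method [8], [9], and also appear in [3]. They cover an error of norm $\eta_m/2$ in the derivative used for the selection.

### 2.3. Examples of algorithms

The following algorithms from [5] start at $G_0=0$ and choose $\varphi_m$ according to (1).

**Weak Chebyshev Greedy Algorithm, WCGA($\Delta$,co).** Put $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$. Take $G_m\in\Phi_m$ with $E(G_m)\le\inf_{\Phi_m}E+\delta_m$.

**Weak Greedy Algorithm with Free Relaxation, WGAFR($\Delta$,co).** Do the same with $\operatorname{span}\{G_{m-1},\varphi_m\}$ in place of $\Phi_m$.

**Rescaled Weak Relaxed Greedy Algorithm, RWRGA($\Delta$,co).** Choose $\lambda_m$ minimizing $E(G_{m-1}+\lambda\varphi_m)$ over $\lambda\ge0$ to within $\delta_m/2$. Then choose $G_m$ minimizing $E$ on $\operatorname{span}\{G_{m-1}+\lambda_m\varphi_m\}$ to within $\delta_m/2$.

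All three satisfy (2) and
$$
E(G_m)\le\inf_{\mu\in\mathbb R}E(\mu G_m)+\delta_m.\tag{2.2}
$$
We consider their realizations satisfying (4). By (2.2), this is no restriction when $C_0\ge\sup_m\delta_m$.

### 2.4. Convergence results

We distinguish three cases throughout:

- **(b)** an arbitrary algorithm from $\mathcal{WBGA}(\Delta,\mathrm{co})$;
- **(r)** the WGAFR($\Delta$,co) or the RWRGA($\Delta$,co);
- **(c)** the WCGA($\Delta$,co).

For $A,\theta>0$ put $\psi_k(\theta):=\Psi(t_k\theta/A-\eta_k)$. The *gain* of iteration $k$ at level $\theta$ is
$$
w_k(\theta):=\begin{cases}
\psi_k(\theta)\,\mathbf 1[\epsilon_{k-1}\le\theta]&\text{in case (b)},\\
\psi_k(\theta)&\text{in case (r)},\\
\psi_k(\theta)\,\mathbf 1[\delta_{k-1}\le\psi_k(\theta)]&\text{in case (c)}.
\end{cases}
$$

**Theorem 2.1.** *Define the gains with $A=1$. Suppose that $\delta_m\to0$ and that, for every $\theta>0$,*
$$
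\sum_{k=1}^\infty w_k(\theta)=\infty.\tag{2.3}
$$
*In cases (b) and (r) suppose also that, for every $\theta>0$,*
$$
\limsup_{n\to\infty}\ \sup_{m>n}\sum_{k=n+1}^m\big(\delta_k-w_k(\theta)\big)\le0.\tag{2.4}
$$
*Then $E(G_m)\to\inf_XE$.*

**Remark.** This contains both convergence theorems of [5]. Theorem 2.1 there assumes $\Delta=0$ and $\sum t_m\xi_m=\infty$, where $\rho(\xi_m)=\theta t_m\xi_m$. This implies (2.3), because $\Psi(4\theta t_m)\ge2\theta t_m\xi_m$. Under the assumptions of Theorem 3.1 there, $w_k(\theta)$ is eventually a positive constant.

We turn to the rate of convergence. In cases (b) and (r), call $\theta>0$ *$m$-admissible* if for some $0\le n<m$
$$
\sum_{k=n}^m\delta_k\le\theta\le\sum_{k=n+1}^mw_k(\theta).\tag{2.5}
$$
In case (c), call it $m$-admissible if
$$
\delta_m\le\theta\le\sum_{k=1}^mw_k(\theta).\tag{2.6}
$$
Let $\Theta_m$ be the infimum of the $m$-admissible numbers, with $\inf\emptyset=\infty$. It depends only on $\rho$, $A$, $\tau$, $\Delta$, and the case. Convexity of $\Psi$ gives $w_k(K\theta)\ge Kw_k(\theta)$ for $K\ge1$, so every $\theta>\Theta_m$ is $m$-admissible.

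**Theorem 2.2.** *Let $A>0$ and $f/A\in\mathcal A_1(\mathcal D)$. Then for all $\tau$, $\Delta$, and $m\ge1$,*
$$
E(G_m)-E(f)\le C\,\Theta_m,
$$
*where $C=4$ in case (b), $C=7$ in case (r), and $C=5$ in case (c).*

For power type, $\Theta_m$ has a more explicit form. Define
$$
\sigma_k:=\epsilon_{k-1}+\frac{\eta_k}{t_k},\qquad
\sigma_k:=\frac{\eta_k}{t_k},\qquad
\sigma_k:=\frac{\delta_{k-1}^{1/p}+\eta_k}{t_k}
$$
in cases (b), (r), and (c) respectively, with $\sigma_k:=\infty$ if $t_k=0$.

**Corollary 2.1.** *Let $\rho(u)=\gamma u^q$, $1<q\le2$. In cases (b) and (r),*
$$
\Theta_m\asymp\inf_{0\le n<m,\ \theta>0}\bigg\{\theta+\sum_{k=n}^m\delta_k+\Big(\sum_{n<k\le m,\ \sigma_k\le\theta}t_k^p\Big)^{1-q}\bigg\},\tag{2.7}
$$
*with constants depending only on $q,\gamma,A$. In case (c) the same holds with $\delta_m$ in place of $\sum_{k=n}^m\delta_k$.*

**Remark.** For $\Delta=0$ and $\rho(u)=\gamma u^q$, Theorem 2.2 gives
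$$
E(G_m)-E(f)\le32\gamma A^q\Big(\sum_{k\le m}t_k^p\Big)^{1-q}.
$$
With $f$ an approximate minimizer, this is the rate of [5, Theorem 2.2]. The choice $n=\lfloor m/2\rfloor$ in (2.5) gives [5, Theorem 3.2].

## 3. Sharpness of the convergence results

In this section we show that the results of Section 2 cannot be improved, apart from constants, for any choice of $\tau$ and $\Delta$.

### 3.1. Lower estimates

Call $\rho\in C^1[0,\infty)$ *regular* if $\rho(0)=\rho'(0)=0$, the derivative $\rho'$ is non-decreasing and unbounded, and $\rho'(u)/u$ is non-increasing. Examples are $\gamma u^q$ with $1<q\le2$ and, more generally, the primitive of any unbounded concave modulus of continuity.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\rho$ be regular, let $A>0$, and let $\tau$ and $\Delta$ be arbitrary. In each of the cases (b), (r), (c) there exist*

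- *a separable Hilbert space $X$ with a dictionary $\mathcal D$;*
- *a convex Fréchet-differentiable function $E$ with bounded sublevel sets, with $\rho(E,X,u)\le\rho(u)$, and with a minimizer $f$ such that $f/A\in\operatorname{conv}\mathcal D$;*
- *a realization with $G_m\in\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ and $E(G_m)\le E(0)$,*

*such that*
$$
E(G_m)-E(f)\ge c\min\{\rho(A),\Theta_m\}\qquad\text{for all }m\ge1.
$$
*In case (r), the same sequence realizes both algorithms.*

If the example may depend on $m$ and have unbounded sublevel sets, then the choice of the space is immaterial.

**Corollary 3.1.** *Let $X$ be any infinite-dimensional Banach space, let $\rho$ be regular, and let $C_0\le\rho(A)$. In each case,*
$$
c'\min\{\rho(A),\Theta_m\}\le\sup\big(E(G_m)-\min_XE\big)\le7\min\{\rho(A),\Theta_m\},
$$
*where $c'>0$ is absolute. The supremum is over all dictionaries, all $E$ satisfying the Assumptions and having a minimizer in $A\cdot\mathcal A_1(\mathcal D)$, and all realizations of the first $m$ iterations.*

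### 3.2. Criteria for convergence and for the rate of convergence

**Theorem 3.2.** *Let $\rho$ be regular. In each case, the conditions of Theorem 2.1 are necessary and sufficient for convergence of all realizations for all $X$, $\mathcal D$, and $E$ satisfying the Assumptions. If they fail, divergence occurs in a Hilbert space for a function with bounded sublevel sets.*

In particular, the condition $\sum t_m\xi_m=\infty$ of [5, Theorem 2.1] is necessary for every regular $\rho$. Indeed, monotonicity of $\rho(u)/u$ gives $\Psi(2\theta t_m)\le2\theta t_m\xi_m$. For power type, case (c) of Theorem 3.2 is the optimization counterpart of Dereventsov's criteria [2], [3].

**Theorem 3.3.** *Let $\rho(u)=\gamma u^q$, $1<q\le2$, and let $t_m=t>0$. The relation*
$$
E(G_m)-\min_XE=O(m^{1-q})
$$
*holds for all problems satisfying the Assumptions with a minimizer in $\mathcal A_1(\mathcal D)$, and all realizations, if and only if both of the following hold:*

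*(i) for some $K$, the set $\{k:\sigma_k\le Kk^{1-q}\}$ has positive lower density;*

*(ii) $\sum_{k\ge m}\delta_k=O(m^{1-q})$ in cases (b) and (r), and $\delta_m=O(m^{1-q})$ in case (c).*

## 4. Examples

We illustrate the results with $\rho(u)=\gamma u^q$ and $\eta_k=0$.

### 4.1. Example 1

Let $t_k=t$, $\epsilon_k=k^{-\alpha}$, and $\delta_k=k^{-\beta}$, where $\alpha,\beta>0$. By (2.7), the worst-case error of the class has order $m^{-\min\{q-1,\alpha,\beta/p\}}$. For each of the three algorithms it has order $m^{-\min\{q-1,\beta/p\}}$.

For comparison, [5, Theorem 3.2] requires $\alpha,\beta\ge q$. Applied to the three algorithms through [5, Proposition 3.1], it requires $\beta\ge pq$. For the WGAFR, sufficiency of $\beta\ge q$ was proved in [14].

### 4.2. Example 2

Let $t_k=t$. Take $\delta_k=k^{1-q}$ when $k$ is a power of two and $\delta_k=k^{-q}$ otherwise. Take $\epsilon_k=k^{1-q}$ for even $k$ and $\epsilon_k=1$ for odd $k$. Every algorithm of the class retains the rate $m^{1-q}$, although $\epsilon_k$ does not tend to zero.

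### 4.3. Example 3

Let $\delta_k=0$ for odd $k$. If $t_k=1$ and $\delta_k=k^{1-q}$ for even $k$, the worst-case error has order $m^{1-q}$ for the WCGA and order $m^{-(q-1)/p}$ for the WGAFR and the RWRGA. For $q=2$ these are $m^{-1}$ and $m^{-1/2}$.

If instead $t_k=k^{-1/p}$ for all $k$ and $\delta_k=1/k$ for even $k$, then (2.3) holds, but (2.4) fails for small $\theta$. Hence the WCGA always converges, while the other two algorithms may diverge.

## 5. Proofs for Section 2

Our first lemma refines the usual one-step estimate of [5] and [13], which corresponds to $N=1$. The factor $N^2$ makes the final bound independent of the initial error.

**Lemma 5.1 (Error Reduction Lemma).** *Let $G\in D_1$, $\|\varphi\|\le1$, and $\langle-E'(G),\varphi\rangle\ge Ns$, where $s\in\mathbb R$ and $N\ge1$ is an integer. Then*
$$
\inf_{\lambda\ge0}E(G+\lambda\varphi)\le E(G)-N^2\Psi(s).
$$

*Proof.* We may assume that $\Psi(s)>0$. Fix $u>0$ with $su-2\rho(u)>0$ and put $x_j=G+ju\varphi$. We claim that for $1\le j\le N$
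$$
E(x_j)-E(x_{j-1})\le-Nsu+2j\rho(u)\le-N\big(su-2\rho(u)\big).
$$
For $j=1$ this follows from the second inequality in (2.1). If it holds up to $j<N$, then $x_j\in D_1$, and the first inequality in (2.1) at $x_j$ gives it for $j+1$. Sum over $j$ and take the supremum over $u$. ∎

The next lemma replaces biorthogonality for the three algorithms. It does not involve $\|G\|$, which is why $D_1$ need not be bounded.

**Lemma 5.2.** *Let $G\in D_1$ and $f/A\in\mathcal A_1(\mathcal D)$. If $E(\mu G)\ge b$ for all $0<\mu\le1$, then*
$$
\Psi\Big(\frac{b-E(f)}A-\|E'(G)\|_{\mathcal D}\Big)\le E(G)-b.
$$

*Proof.* For $\nu\ge0$ we have $\frac{G}{1+\nu}=\frac1{1+\nu}(G-\nu f)+\frac\nu{1+\nu}f$. By convexity and (2.1),
$$
(1+\nu)b\le E(G-\nu f)+\nu E(f)\le E(G)+\nu A\|E'(G)\|_{\mathcal D}+2\rho(\nu A)+\nu E(f).
$$
Rearrange and take the supremum over $u=\nu A$. ∎

We also need a variant of the standard argument with reciprocals; compare [5, Lemma 5.4].

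**Lemma 5.3.** *Let $\theta>0$, $\beta\in\mathbb R$, and $v_k,\delta'_k\ge0$, with $V:=\sum_{k=n+1}^mv_k>0$. Suppose that for $n<k\le m$ we have $a_k\le a_{k-1}+\delta'_k$ and, for every integer $N\ge1$,*
$$
a_{k-1}\ge\beta+N\theta\quad\Longrightarrow\quad a_k\le a_{k-1}-N^2v_k+\delta'_k.
$$
*Then $a_m\le\beta+\theta+\sum_{k=n+1}^m\delta'_k+\theta^2/V$.*

*Proof.* The sequence $y_k=a_k-\sum_{j=n+1}^k\delta'_j-\beta-\theta$ is non-increasing. We may assume that $y_m>0$. For $N=\lceil y_{k-1}/\theta\rceil$ we have $\beta+N\theta\le a_{k-1}$. Therefore
$$
y_{k-1}-y_k\ge v_ky_{k-1}^2/\theta^2\ge v_ky_{k-1}y_k/\theta^2.
$$
Thus $1/y_k-1/y_{k-1}\ge v_k/\theta^2$, and summation gives $y_m\le\theta^2/V$. ∎

*Proof of Theorem 2.2.* Fix an $m$-admissible $\theta$ and, in cases (b) and (r), an index $n$ satisfying (2.5). Let $N\ge1$ be an integer. If $A\|E'(G_{k-1})\|_{\mathcal D}\ge N\theta$, then (1) gives $\langle-E'(G_{k-1}),\varphi_k\rangle\ge N(t_k\theta/A-\eta_k)$. Lemma 5.1 then yields
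$$
\inf_{\lambda\ge0}E(G_{k-1}+\lambda\varphi_k)\le E(G_{k-1})-N^2\psi_k(\theta).\tag{5.1}
$$

*Case (b).* Put $a_k=E(G_k)-E(f)$. If $\epsilon_{k-1}\le\theta$, then convexity and (3) give
$$
A\|E'(G_{k-1})\|_{\mathcal D}\ge\langle-E'(G_{k-1}),f-G_{k-1}\rangle-\epsilon_{k-1}\ge a_{k-1}-\theta.
$$
By (2) and (5.1), Lemma 5.3 applies with $\beta=\theta$, $v_k=w_k(\theta)$, and $\delta'_k=\delta_k$. Hence $a_m\le4\theta$.

*Case (r).* Keep the same $a_k$. Call $k\in(n,m]$ good if $\delta_{k-1}<2\psi_k(\theta)$. Put $v_k=\psi_k(\theta)$ for good $k$ and $v_k=0$ otherwise. The discarded gains total at most $\frac12\sum_{k=n}^{m-1}\delta_k\le\theta/2$, so $V\ge\theta/2$.

For good $k$ we have $\delta_{k-1}<2\Psi(\theta/A)\le\Psi(2\theta/A)$, and also $\delta_{k-1}\le\theta$. By (2.2), Lemma 5.2 applies with $b=E(G_{k-1})-\delta_{k-1}$ and gives
$$
A\|E'(G_{k-1})\|_{\mathcal D}\ge a_{k-1}-3\theta.
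$$
Lemma 5.3 with $\beta=3\theta$ and $\delta'_k=\delta_k$ gives $a_m\le7\theta$.

*Case (c).* Put $\Phi_0=\{0\}$, $b_k=\inf_{\Phi_k}E$, $a_k=b_k-E(f)$, and $v_k=w_k(\theta)$. The numbers $a_k$ are finite and non-increasing.

Suppose that $v_k>0$. Then $\delta_{k-1}\le v_k\le\Psi(\theta/A)$, and convexity gives $\Psi(s)>\delta_{k-1}$ for $s>\theta/A$. Lemma 5.2 with $b=b_{k-1}$ shows that $A\|E'(G_{k-1})\|_{\mathcal D}\ge a_{k-1}-\theta$. If $a_{k-1}\ge2\theta+N\theta$, then (5.1), with $N+1$ in place of $N$, gives
$$
b_k\le b_{k-1}+\delta_{k-1}-(N+1)^2v_k\le b_{k-1}-N^2v_k.
$$
Lemma 5.3 with $n=0$, $\beta=2\theta$, and $\delta'_k=0$ yields $a_m\le4\theta$. Hence $E(G_m)-E(f)\le a_m+\delta_m\le5\theta$. ∎

*Proof of Theorem 2.1.* The gain with parameters $A\ge1$ and $\theta$ is at least the gain with parameters $1$ and $\theta/A$. So the hypotheses hold for every $A\ge1$. Fix $A$ and $\theta$. In case (c), the number $\theta$ is $m$-admissible for all large $m$.

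In the other cases, let $n=n(m)$ be the largest index with $\sum_{k=n+1}^mw_k(\theta)\ge\theta$. By (2.3), it exists for large $m$ and tends to infinity. Since $\sum_{k=n+2}^mw_k(\theta)<\theta$, condition (2.4) and $\delta_k\to0$ give $\sum_{k=n}^m\delta_k\le\theta+o(1)$. Thus $2\theta$ is $m$-admissible for large $m$.

In all cases $\Theta_m\to0$. Theorem 2.2 now gives $\limsup E(G_m)\le E(f)$ for every $f\in\operatorname{span}\mathcal D$. This span is dense and $E$ is continuous, which completes the proof. ∎

*Proof of Corollary 2.1.* The formula for $\Psi$ shows that, for a sufficiently large $C=C(q,\gamma,A)\ge1$,
$$
w_k(\theta)\le C(t_k\theta)^p\,\mathbf 1[\sigma_k\le C\theta],\qquad
w_k(C\theta)\ge C(t_k\theta)^p\,\mathbf 1[\sigma_k\le\theta].
$$
Recall that $(p-1)(q-1)=1$. If $\theta$ is $m$-admissible, the first inequality bounds the expression in braces, evaluated at $C\theta$, by $(C+1+C^{q-1})\theta$. Conversely, if that expression equals $R<\infty$, then the sum of $t_k^p$ in it is at least $R^{1-p}$. The second inequality, applied at $R$, shows that $CR$ is $m$-admissible. ∎

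## 6. Proofs for Section 3

Throughout this section $\rho$ is regular. The monotonicity of $\rho'$ and of $\rho'(u)/u$ gives, for $K\ge1$,
$$
\tfrac12u\rho'(u)\le\rho(u)\le u\rho'(u),\qquad\rho(Ku)\le K^2\rho(u).\tag{6.1}
$$
From (6.1) and the definition of $\Psi$ we obtain
$$
\Psi(Ks)\ge K^2\Psi(s),\qquad w_k(K\theta)\ge K^2w_k(\theta),\tag{6.2}
$$
$$
\rho'(y)\le s\quad\Longrightarrow\quad\rho(y)\le sy\le\Psi(3s).\tag{6.3}
$$
If $\rho(1)=1$, then also
$$
\rho(u)\ge\min\{u,u^2\},\qquad\Psi(s)\le s^2/8\quad(0\le s\le2).\tag{6.4}
$$
Finally, suppose that $\omega\ge0$, $\omega(0)=0$, and $r\mapsto\omega(\sqrt r)$ is concave, as is the case for regular $\omega$. In a Hilbert space, the parallelogram identity, concavity, and subadditivity give
$$
\omega(\|x+z\|)+\omega(\|x-z\|)\le2\omega\big(\sqrt{\|x\|^2+\|z\|^2}\big)\le2\omega(\|x\|)+2\omega(\|z\|).\tag{6.5}
$$

We begin with a form of the convex extension theorem of Azagra, Le Gruyer, and Mudarra [1], and include its proof to fix the constants. The use of interpolation to construct worst-case functions is familiar from [10].

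**Lemma 6.1.** *Let $\omega$ be regular and put $\omega^*(s)=\sup_{u\ge0}(su-\omega(u))$. Let $\{x_i\}$ and $\{F_i\}$ be bounded families in a Hilbert space $H$, and let $a_i\ge0$. Suppose that for all $i,j$*
$$
a_j-a_i+\langle F_i,x_j-x_i\rangle\ge\omega^*(\|F_i-F_j\|).\tag{6.6}
$$
*Then there is a convex Fréchet-differentiable $E$ with bounded sublevel sets such that $\rho(E,H,u)\le\omega(u)$, $E(x_i)=a_i$, and $E'(x_i)=-F_i$.*

*Proof.* Put $\ell_i(x)=a_i-\langle F_i,x-x_i\rangle$ and $P_i(x)=\ell_i(x)+\omega(\|x-x_i\|)$. By (6.6),
$$
P_j(x)-\ell_i(x)\ge\omega^*(\|F_i-F_j\|)+\langle F_i-F_j,x-x_j\rangle+\omega(\|x-x_j\|)\ge0.
$$
Let $E(x)$ be the infimum of $\sum_l\lambda_lP_{j_l}(z_l)$ over all finite convex combinations $x=\sum_l\lambda_lz_l$ and all indices $j_l$. Then $E$ is convex and $\ell_i\le E\le P_i$. In particular, $E$ is continuous.

Shifting every $z_l$ by $\pm z$ and using (6.5), we get $\rho(E,H,u)\le\omega(u)=o(u)$. Hence $E$ is Fréchet-differentiable, and the bounds $\ell_i\le E\le P_i$ give its value and derivative at $x_i$. Finally, $P_j(x)\ge\|x\|-C$ with $C$ independent of $j$, and so $E(x)\ge\|x\|-C$. ∎

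The errors in our examples follow scalar recursions. The next lemma compares such recursions with $\Theta_m$.

**Lemma 6.2.** *Let $K\ge1$, $c_0>0$, and $\delta'_k\ge0$. Suppose that for $k\ge1$*
$$
c_k=\min\{c_0,\ c_{k-1}-d_k+\delta'_k\},
$$
$$
0\le d_k\le\min\{c_{k-1}/2,\ w_k(Kc_{k-1})+2^{-k-3}c_{k-1}\}.
$$
*If $c_m<c_0/4$, then there is $1\le n<m$ such that*
$$
\sum_{k=n}^m\delta'_k\le4c_m,\qquad\sum_{k=n+1}^mw_k(\theta)\ge\theta\quad\text{for all }\theta\ge32K^2c_m.
$$

*Proof.* We have $c_k\ge c_{k-1}/2>0$. Put $a=c_m$, and let $l<m$ be the last index with $c_l\ge2a$. Then $c_k<4a<c_0$ for $l\le k\le m$. Thus $l\ge1$, and for these $k$ we have $c_k=c_{k-1}-d_k+\delta'_k\ge\delta'_k$.

It follows that $\sum_{k=l+1}^md_k\ge c_l-c_m\ge a$. Let $n\ge l$ be the largest index with $\sum_{k=n+1}^md_k\ge a$. This sum is at most $a+d_{n+1}\le3a$, and therefore
$$
\sum_{k=n}^m\delta'_k=\delta'_n-c_n+c_m+\sum_{k=n+1}^md_k\le4a.
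$$
Moreover,
$$
\sum_{k=n+1}^mw_k(4Ka)\ge a-4a\sum_{k\ge1}2^{-k-3}=a/2.
$$
By (6.2), for $\theta\ge32K^2a$ the sum of the gains at level $\theta$ is at least $\theta^2/(32K^2a)\ge\theta$. ∎

*Proof of Theorem 3.1.* We make two reductions and then treat the three cases.

**Reductions.** We may assume that $A=\rho(1)=1$. Indeed, put $B=\rho(A)$. For the majorant $\rho(Au)/B$, the errors $\delta_k/B$, $\epsilon_k/B$, $A\eta_k/B$, and radius $1$, the quantity $\Theta_m$ is divided by $B$. An example $\tilde E$ for these data gives the required example $B\tilde E(x/A)$.

Next, it suffices to construct examples in which, for an absolute constant $C\ge1$,
$$
\|g\|\le C\ \ (g\in\mathcal D),\qquad f/C\in\operatorname{conv}\mathcal D,\qquad\rho(E,X,u)\le C\rho(u).
$$
We then replace $\mathcal D$ by $C\mathcal D$, the norm by $\|\cdot\|/C^2$, and $E$ by $E/C^5$. By (6.1), this restores the required normalization. All computational errors decrease, so the realization remains valid.

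**Case (b).** Let $X=\ell_2$ with orthonormal basis $e_0,e_1,\dots$. Put $h(u)=u^2$ for $0\le u\le1$ and $h(u)=2u-1$ for $u>1$. Define
$$
E(x)=h(\|x-e_0\|)+\rho\big(\langle x,e_1\rangle_+\big),
$$
$$
\mathcal D=\pm\{e_0,\ e_0-e_1,\ 2e_1,\ 2e_1+2^{-j}e_j\ (j\ge2)\}.
$$
The minimum of $E$ is $0$, attained at $f=e_0$, and the sublevel sets are bounded. By (6.5) and (6.4), the first summand has modulus at most $h\le2\rho$. The function $\rho(y_+)$ has modulus at most $\rho$: this follows from (6.5) at $y\ge0$ and is immediate at $y<0$. Thus $\rho(E,X,u)\le3\rho(u)$.

Put $\pi(y)=y^2+\rho(y)$ and $c_0=1/16$. Given $c_k$, set
$$
s_k=\begin{cases}\max\{2t_{k+1}c_k-\eta_{k+1},\ 2^{-k}c_k\},&\epsilon_k<2c_k,\\ 2^{-k}c_k,&\epsilon_k\ge2c_k.\end{cases}
$$
Define $y_k>0$ by $\pi'(y_k)=s_k$, and put
$$
d_{k+1}=\pi(y_k),\qquad c_{k+1}=\min\{c_0,\ c_k-d_{k+1}+\delta_{k+1}\}.
$$
By (6.1), (6.3), and $2y_k\le s_k$,
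$$
s_ky_k/2\le d_{k+1}\le s_ky_k\le\min\{s_k^2/2,\ \Psi(3s_k)\}.\tag{6.7}
$$
Since $s_k\le2c_k$, we have $d_{k+1}\le c_k/8$. If $s_k=2^{-k}c_k$, then $d_{k+1}\le2^{-k-4}c_k$. Otherwise $d_{k+1}\le w_{k+1}(6c_k)$. So Lemma 6.2 applies with $K=6$ and $\delta'_k=\delta_k$, and shows that $c_m\ge c\min\{1,\Theta_m\}$. It remains to construct a realization with $E(G_m)\ge c_m$.

Choose $2\le j_3<j_4<\dots$ with $2^{-j_k}\le s_k$. Begin with
$$
\varphi_1=e_0-e_1,\qquad\varphi_2=2e_1,\qquad\varphi_3=2e_1+2^{-j_3}e_{j_3},
$$
$$
G_1=\tfrac12(e_0-e_1),\qquad G_2=\tfrac34e_0-\tfrac{\sqrt3}4e_1.
$$
At $G_0,G_1,G_2$ the values of $E$ are $1,\frac12,\frac14$, and $-E'$ equals $2e_0$, $e_0+e_1$, $\frac12e_0+\frac{\sqrt3}2e_1$. Thus biorthogonality and greedy selection hold exactly at these points. The infima in the first three line searches are at least $\frac12,\frac14,\frac1{16}$.

For $k\ge3$ put
$$
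G_k=(1-\alpha_k)e_0+y_ke_1-z_ke_{j_k},\qquad\varphi_{k+1}=-\big(2e_1+2^{-j_{k+1}}e_{j_{k+1}}\big).
$$
Here $\alpha_k=c_k-d_{k+1}+s_ky_k/2$ if $\epsilon_k<2c_k$, and $\alpha_k=0$ otherwise. By (6.7), $0\le\alpha_k\le c_k$, so we may define $z_k=(c_k-d_{k+1}-\alpha_k^2)^{1/2}\in(0,1)$. Then $E(G_k)=c_k$ and
$$
-E'(G_k)=2\alpha_ke_0-s_ke_1+2z_ke_{j_k}.
$$
We check the conditions of the class.

*Greedy selection.* The choice of $j_k$ gives $\|E'(G_k)\|_{\mathcal D}=\max\{2s_k,2\alpha_k+s_k\}$, while $\langle-E'(G_k),\varphi_{k+1}\rangle=2s_k$. Condition (1) follows from $s_k\ge2t_{k+1}\alpha_k-\eta_{k+1}$.

*Error reduction.* Moving along $\varphi_{k+1}$ leaves the coordinates $0$ and $j_k$ unchanged. On this line, therefore,
$$
E\ge\alpha_k^2+z_k^2=c_k-d_{k+1}\ge c_{k+1}-\delta_{k+1}.
$$
At the third iteration, (2) holds because $c_3\le1/16$.

*Biorthogonality.* We have
$$
\langle E'(G_k),G_k\rangle=2(c_k-d_{k+1})+s_ky_k-2\alpha_k.
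$$
This is zero if $\epsilon_k<2c_k$, and otherwise it lies in $[0,2c_k]\subset[0,\epsilon_k]$.

Finally, $E(G_k)\le E(0)$, and $e_0,e_1,e_{j_k}\in\operatorname{span}\{\varphi_1,\varphi_2,\varphi_k\}$. This proves case (b).

**Case (r).** Put $c_0=1/2$ and, for $k\ge0$,
$$
s_k=(4t_{k+1}c_k-\eta_{k+1})_+,\qquad d_{k+1}=\Psi(s_k)/4,
$$
$$
b_{k+1}=c_k-d_{k+1},\qquad c_{k+1}=\min\{c_0,\ b_{k+1}+\delta_{k+1}/2\}.
$$
By (6.4), $d_{k+1}\le c_k/4$. Lemma 6.2 with $K=4$ and $\delta'_k=\delta_k/2$ gives $c_m\ge c\min\{1,\Theta_m\}$.

Let $a_0=1$. For $k\ge1$ choose $a_k\in\{c_k,\ c_k-2d_{k+1}/3\}$ with $|a_k-b_k|\ge d_{k+1}/3$. At least one of the two numbers has this property. Then for all $k\ge0$
$$
c_k/2\le a_k\le2c_k,\qquad a_k-b_{k+1}\ge d_{k+1}/3.
$$
All the numbers $a_k,b_k$ with $k\ge1$ lie in $(0,1/2]$.

On $\Omega=\{0,1\}^{\mathbb N}$ take a $\{0,1\}$-valued Markov chain
$$
U_0,V_1,U_1,V_2,U_2,\dots\qquad\text{with means}\qquad a_0,b_1,a_1,b_2,a_2,\dots,
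$$
in which consecutive terms are ordered pointwise in the same way as their means. Explicitly, to pass from mean $u$ to mean $v\le u$, change state $1$ to $0$ with probability $1-v/u$. To pass to $v>u$, change state $0$ to $1$ with probability $(v-u)/(1-u)$. In particular, $V_k\le U_{k-1}$.

We claim that if $W$ is any other term of the chain, or $W=0$, then
$$
\|U_k-W\|_{L_2}^2=\mathbb P(U_k\ne W)\ge d_{k+1}/3=\Psi(s_k)/12.\tag{6.8}
$$
This is clear if $k=0$ or $W=0$. Otherwise let $V$ be the neighbor of $U_k$ on the side of $W$, possibly $W$ itself, and let $b$ be its mean. Given $V$, the variables $U_k$ and $W$ are independent. Hence for either value $v\in\{0,1\}$
$$
\mathbb P(U_k\ne W)\ge\min_{i\in\{0,1\}}\mathbb P(V=v,\ U_k=i).
$$
If $V\ge U_k$, take $v=1$; the two probabilities are $a_k$ and $b-a_k$. If $V\le U_k$, take $v=0$; they are $a_k-b$ and $1-a_k$. Each is at least $d_{k+1}/3$, which proves (6.8).

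Let $H=L_2(\Omega)\oplus\ell_2$. Denote by $e_1,e_2,\dots$ the basis of $\ell_2$, put $e_0:=0$, and let $f$ be the constant function $1$. Define
$$
G_k=f-U_k+e_k,\qquad F_k=2U_k+s_k(2e_{k+1}+e_{k+2}).
$$
Note that $G_0=0$. We apply Lemma 6.1 to the following triples, each consisting of a point, a negative gradient, and a value:
$$
(G_k,F_k,a_k)\ \ (k\ge0),\qquad(f-V_k,\,2V_k,\,b_k)\ \ (k\ge1),\qquad(f,0,0).
$$
Consider two different triples, built from variables $W$ and $W'$; the last triple corresponds to the variable $0$. Put $r=\|W-W'\|\le1$. The $\ell_2$-components contribute a non-negative amount to the left side of (6.6). That side is therefore at least
$$
\|W'\|^2-\|W\|^2+2\langle W,W-W'\rangle=r^2.
$$
Let $s,s'$ be the coefficients $s_k$ of the two triples, taken to be zero for triples of the last two kinds. Put $v=\max\{r,s,s'\}$. The two gradients differ in norm by at most $2r+3s+3s'\le8v$. By (6.4) and (6.8), $\Psi(v)\le12r^2$. For $\omega=2M\rho$ with $M=768$, inequality (6.2) gives
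$$
\omega^*(8v)=M\Psi(8v/M)\le(64/M)\Psi(v)\le r^2.
$$
Thus (6.6) holds. We obtain a function $E$ with modulus at most $2M\rho$, with minimum $E(f)=0$, and with $E(G_m)=a_m\ge c_m/2$.

Put $\varphi_n=G_n-G_{n-1}$ and $\mathcal D=\pm\{f,\varphi_1,\varphi_2,\dots\}$. These elements have norm at most $2$. Restrict $E$ to $X=\overline{\operatorname{span}}\,\mathcal D$.

*Greedy selection.* We have $\langle F_k,f\rangle=2a_k$ and
$$
\langle F_k,\varphi_n\rangle=2\langle U_k,U_{n-1}-U_n\rangle+s_k\langle2e_{k+1}+e_{k+2},\,e_n-e_{n-1}\rangle.
$$
The first term has absolute value at most $2a_k$, and it is non-negative for $n=k+1$. The second equals $2s_k,-s_k,-s_k$ for $n=k+1,k+2,k+3$ respectively, and vanishes otherwise. Consequently
$$
\langle F_k,\varphi_{k+1}\rangle\ge2s_k\ge t_{k+1}(2a_k+s_k)-\eta_{k+1},
$$
while $|\langle F_k,g\rangle|\le2a_k+s_k$ for $g\in\mathcal D\setminus\{\pm\varphi_{k+1}\}$. This proves (1). It also gives
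$$
\|F_k\|_{\mathcal D}\le2a_k+2s_k\le12c_k.\tag{6.9}
$$

*Minimization.* Let $L_k=\operatorname{span}\{G_{k-1},\varphi_k\}=\operatorname{span}\{G_{k-1},G_k\}$. If $a_k\le b_k$, then $U_k\le V_k\le U_{k-1}$. Hence $F_k$ annihilates $L_k$, and $G_k$ minimizes $E$ on $L_k$.

If $a_k>b_k$, then $V_k\le U_{k-1}$ and $V_k\le U_k$, so $V_k$ annihilates $L_k$. The tangent inequality at $f-V_k$, applied in $H$, gives for $x\in L_k$
$$
E(x)\ge b_k-\langle2V_k,\,x-(f-V_k)\rangle=b_k\ge c_k-\delta_k/2\ge a_k-\delta_k/2.
$$
In both situations $E(G_k)\le\inf_{L_k}E+\delta_k/2$. Hence $\{G_k\}$ realizes the WGAFR($\Delta$,co). It also realizes the RWRGA($\Delta$,co), with step and rescaling factor both equal to one. Since $a_k\le a_0$, case (r) is proved.

**Case (c).** We add one coordinate to the preceding example. An error in this coordinate will allow the algorithm to select an old element again.

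Define $y_m\in[0,1]$ by $\rho(y_m)=\min\{\delta_m,1\}$, and put $\hat c_0=\hat c_1=1/2$. Call an index $m\ge2$ *active* if
$$
12\rho'(y_{m-1})<12t_m\hat c_{m-1}-\eta_m.\tag{6.10}
$$
Put $\hat c_m=\hat c_{m-1}-\psi_m(4\hat c_{m-1})/4$ for active $m$, and $\hat c_m=\hat c_{m-1}$ otherwise. If $m$ is active, then $\rho(y_{m-1})\le\rho'(y_{m-1})<\hat c_{m-1}\le1/2$. Together with (6.3), this gives
$$
\delta_{m-1}<\hat c_{m-1},\qquad\delta_{m-1}\le\Psi\big(3\rho'(y_{m-1})\big)\le\psi_m(12\hat c_{m-1}).\tag{6.11}
$$
Hence Lemma 6.2 applies to $\{\hat c_m\}$ with the gains of case (c), $K=12$, and $\delta'_k=0$.

Let $m_1<m_2<\dots$ be the active indices, and let $\nu(m)$ count those not exceeding $m$. Carry out the construction of case (r) with parameters $t_{m_k},\eta_{m_k}$ and with zero minimization errors. If there are finitely many active indices, continue these parameters by zeros. In the notation of that construction, $c_{\nu(m)}=\hat c_m$ and $a_k\le c_k=b_k$ for $k\ge1$. Thus the $U_k$ are non-increasing, and $F_k$ annihilates $G_1,\dots,G_k$. It follows that $G_k$ minimizes $E$ on $\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.

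Adjoin a unit vector $e$ orthogonal to $X$, and define
$$
\hat E(x+ue)=E(x)+\rho(|1-u|),\qquad\hat{\mathcal D}=\mathcal D\cup\{\pm12e\}.
$$
The minimum is $0$, attained at $f+e\in2\operatorname{conv}\hat{\mathcal D}$. The sublevel sets are bounded, and the modulus is at most $(2M+1)\rho$. Put $\hat G_0=0$ and, for $m\ge1$,
$$
\hat\varphi_m=\begin{cases}\varphi_{\nu(m)},&m\text{ active},\\12e,&\text{otherwise},\end{cases}
\qquad
\hat G_m=\begin{cases}G_{\nu(m)}+e,&m+1\text{ active},\\G_{\nu(m)}+(1-y_m)e,&\text{otherwise}.\end{cases}
$$
The first selection satisfies (1), since $12\rho'(1)\ge12\ge\|F_0\|_{\mathcal D}$. For active $m$, the derivative at $\hat G_{m-1}$ vanishes on $e$, and (1) is inherited from case (r). For inactive $m\ge2$, condition (1) follows from (6.9) and the failure of (6.10).

The span of the first $m$ selected elements is $\operatorname{span}\{e,\varphi_1,\dots,\varphi_{\nu(m)}\}$. It contains $\hat G_m$, and the minimum of $\hat E$ on it is $a_{\nu(m)}$. The value $R:=\hat E(\hat G_m)$ exceeds this minimum by at most $\min\{\delta_m,1\}$. We have therefore constructed a realization of the WCGA($\Delta$,co), with $R\le\hat E(0)=2$.

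Finally, $R\ge\hat c_m/2$ and $R\ge\min\{\delta_m,1\}/2$. The latter follows from (6.11) if $m+1$ is active, and from the definition of $y_m$ otherwise. If $R<1/16$, then Lemma 6.2 shows that $64\cdot12^2R$ satisfies (2.6). Hence $R\ge c\min\{1,\Theta_m\}$. ∎

*Proof of Corollary 3.1.* Applying (2.1) at the minimizer $f$ gives $E(0)-E(f)\le2\rho(A)$. Hence $E(G_m)-E(f)\le3\rho(A)$, and the upper estimate follows from Theorem 2.2.

For the lower estimate, take the example of Theorem 3.1. Choose a finite symmetric set $\mathcal D_0\subset\mathcal D$ that contains $\varphi_1,\dots,\varphi_m$ and has $f/A$ in its convex hull. The first $m$ iterations remain valid for $\mathcal D_0$ in the Euclidean space $H_0=\operatorname{span}\mathcal D_0$.

Dvoretzky's theorem [7] states that every infinite-dimensional Banach space contains almost isometric copies of every finite-dimensional Euclidean space. Apply it to $X^*$ and take adjoints. We obtain an operator $Q:X\to H_0$ with $\|Q\|\le2$ that maps the unit ball of $X$ onto a set containing the unit ball of $H_0$.

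Lift $\mathcal D_0$ symmetrically to the unit ball of $X$ and adjoin the unit ball of $\ker Q$. This gives a dictionary in $X$. By (6.1), the function $\frac14E\circ Q$ has modulus at most $\rho$. Lifting $f$ and the approximants with unchanged coefficients gives a minimizer and a realization with one quarter of the original error. ∎

*Proof of Theorem 3.2.* Sufficiency is Theorem 2.1. Suppose that the realization of Theorem 3.1, with $A=1$, converges. Then $\Theta_m\to0$, and so $\delta_m\le\Theta_m\to0$.

Fix $0<\theta'\le\theta$. There is $m_0$ such that $\theta'$ is $m$-admissible for all $m\ge m_0$. By (6.2), $\sum_kw_k(\theta)\ge\theta^2/\theta'$. Letting $\theta'\to0$ proves (2.3).

In cases (b) and (r), let $m>n\ge m_0$. Starting at $m$, cover $(n,m]$ from right to left by consecutive intervals supplied by (2.5) at level $\theta'$. On each complete interval, the sum of $\delta_k-w_k(\theta)$ is non-positive. On the last, possibly incomplete, interval it is at most $\theta'$. Since $\theta'$ is arbitrary, (2.4) follows. ∎

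*Proof of Theorem 3.3.* By Theorems 2.2 and 3.1, the stated rate is equivalent to $\Theta_m=O(m^{1-q})$ as $m\to\infty$. We use Corollary 2.1.

Suppose that for all large $m$ the expression in braces is at most $Km^{1-q}$ for some $n$ and $\theta$. Then at least $\alpha m$ indices $k\in(n,m]$ satisfy $\sigma_k\le Km^{1-q}\le Kk^{1-q}$, where $\alpha\in(0,1)$ does not depend on $m$. This proves (i). In case (c), condition (ii) is immediate. In the other cases $n\le(1-\alpha)m$, so
$$
\sum_{(1-\alpha)m\le k\le m}\delta_k\le Km^{1-q}.
$$
Summing these bounds over a geometrically increasing sequence of values of $m$ gives (ii).

Conversely, assume (i) and (ii), and choose $\alpha>0$ so that the lower density in (i) exceeds $2\alpha$. Take $n=\lfloor\alpha m\rfloor$ and $\theta=K(\alpha m)^{1-q}$. For large $m$, at least $\alpha m$ indices $k\in(n,m]$ satisfy $\sigma_k\le\theta$. All three terms in braces are then $O(m^{1-q})$. ∎

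## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018); arXiv:1706.02235.

[2] A. V. Dereventsov, *On the Approximate Weak Chebyshev Greedy Algorithm in uniformly smooth Banach spaces*, J. Math. Anal. Appl. 436 (2016); arXiv:1505.00232.

[3] A. V. Dereventsov, *On the generalized approximate weak Chebyshev greedy algorithm*, Studia Math. 237 (2017); arXiv:1603.09006.

[4] A. V. Dereventsov and V. N. Temlyakov, *A unified way of analyzing some greedy algorithms*, J. Funct. Anal. 277 (2019), 108286.

[5] A. V. Dereventsov and V. N. Temlyakov, *Biorthogonal greedy algorithms in convex optimization*, Appl. Comput. Harmon. Anal. 60 (2022); arXiv:2001.05530.

[6] R. A. DeVore and V. N. Temlyakov, *Convex optimization on Banach spaces*, Found. Comput. Math. 16 (2016); arXiv:1401.0334.

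[7] A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160.

[8] R. M. Freund and P. Grigas, *New analysis and results for the Frank–Wolfe method*, Math. Program. 155 (2016); arXiv:1307.0873.

[9] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proc. 30th International Conference on Machine Learning, 2013.

[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161 (2017), 307–345.

[11] V. N. Temlyakov, *Greedy algorithms in Banach spaces*, Adv. Comput. Math. 14 (2001), 277–292.

[12] V. N. Temlyakov, *Greedy-type approximation in Banach spaces and applications*, Constr. Approx. 21 (2005), 257–292.

[13] V. N. Temlyakov, *Greedy approximation in convex optimization*, Constr. Approx. 41 (2015); arXiv:1206.0392.

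[14] V. N. Temlyakov, *Convergence and rate of convergence of some greedy algorithms in convex optimization*, Trudy Mat. Inst. Steklova 293 (2016), 333–345; arXiv:1412.3297.

[15] T. Zhang, *Sequential greedy approximation for certain convex optimization problems*, IEEE Trans. Inform. Theory 49 (2003), 682–691.
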